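\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\Ent}{{\mathbb H}}
\newcommand{\dv}{{\mathbf d}}
\newcommand{\uv}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}

\begin{document}

\title{On Combination Networks with Cache-aided Relays That Only Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server reaches $K=\binom Hr$ users through $H$ relays, and each user is attached to its own set of $r\ge2$ relays. Wan, Tuninetti, Piantanida and Ji showed that relays can lower the server load by passing cached packets to the users as side information, at the price of a larger relay-to-user load. Their relays compute nothing: they forward bits that they have stored or received. This paper asks how much coded caching gain such relays can obtain with a given relay-to-user load, for $N\ge K$ files of unbounded length. Suppose that the users have no caches, each relay stores a fraction $m\in(0,1/r)$ of the library, and each user downloads $rm+\lambda(1-rm)$ files. If every cached bit depends on one file only, as in their scheme, the gain is at most $2\max\{1,\lambda-1\}$ for every $H$. If the placement may mix files, the optimal gain is $(1+Hm)^{r-s}$ for $\lambda_s<\lambda<\lambda_{s-1}$, up to factors that depend only on $r$ and $\lambda$. Here $\lambda_0=\infty$, $\lambda_r=1$, and $\lambda_s=\max\{r/s,\,1+r/(s+1)\}$ otherwise. For $\lambda>r$, relays that compute cannot improve this order. The scheme uses a storage code from which any one of a finite family of linear functions can be decoded by reading little more than its length.
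\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
Maddah-Ali and Niesen (MAN)~\cite{man} showed that caches filled before the demands are known allow one coded transmission to serve many users. The resulting reduction of the load is called the {\it coded caching gain}. On a shared link, little is lost by copying pieces of the files into the caches, since no placement improves on this by more than a factor of about two~\cite{yma}. That model does not charge for reading a cache. A MAN user who enjoys a gain $g$ reads $g-1$ cached packets for each packet that it decodes.

\subsection{Combination Networks}
In a {\it combination network} there are $H$ relays between the server and the users, and there is one user for each set of $r$ relays. With caches at the users only, inner and outer bounds on the max-link load were given in~\cite{ji,wan17,ita}, among others. The same topology appears in multi-access caching, where a user reads $r$ out of $H$ caches at no cost and hears a common broadcast. For that model, Muralidhar, Katyal and Rajan~\cite{mkr} obtained a gain that grows as the $r$-th power of the total memory. Their scheme is optimal under uncoded placement~\cite{be} and was improved by MDS coding in~\cite{nr}. Retrieval costs in multi-access caching were recently considered in~\cite{huang}.

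\subsection{Beyond End-user Caches}
When the caches are at the relays, every cached bit that a user needs must cross a link. Two approaches are the closest to this paper.
\begin{enumerate}
\item Zewail and Yener~\cite{zy} store an MDS coded part of each file at the relays. The relay-to-user load is then minimal, but the relay caches create no multicast opportunities.
\item Wan, Tuninetti, Piantanida and Ji~\cite{src} let a relay also send a user cached pieces of files that other users demand. This lowers the server load and raises the relay-to-user load. They did not prove that such a tradeoff is necessary.
\end{enumerate}
In both schemes the relays {\it only forward}, that is, they act as plain storage nodes. In both, each cached bit depends on a single file. For tree networks with relays that decode, the two loads can be approximately minimized together~\cite{hier}. To the best of our knowledge, the limits of relays that only forward have not been studied.

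\subsection{Contributions}
We study forwarding relays for $N\ge K$ files of unbounded length.
\begin{enumerate}
\item If the files are cached separately, the gain is bounded in terms of the relay-to-user load and the total user memory (Theorem~\ref{thm:fw}). Without user caches the bound does not grow with $H$. For linear schemes we find the exact tradeoff in a range of parameters.
\item Coding across files removes this limit. Linear processing at the relays can always be replaced by forwarding, at the cost of constant factors in the relay memory and the two loads (Theorem~\ref{thm:convert}).
\item Without user caches, we determine the optimal gain of forwarding relays at every relay-to-user load other than $r-1$ explicit thresholds, up to factors independent of $H$, $N$ and the memory (Theorem~\ref{thm:main}).
\end{enumerate}
For fixed $r$, a fixed relay cache fraction below $1/r$, no user caches and a suitable bounded relay-to-user load, coding across files therefore lowers the server load by a factor of order $H^{r-1}$. The construction needs very long files (Remark~\ref{rem:size}).

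\section{System Model and Related Results}
Sections~\ref{sub:not} and~\ref{sub:model} fix the notation and the model. Sections~\ref{sub:zy} and~\ref{sub:pk} put two known tools into the form needed later.

\subsection{Notation Convention}\label{sub:not}
We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. Sets are calligraphic, and $\Ent$ is entropy. A user is identified with its set of relays, so the users are the $r$-subsets $\Uc,\Vc,\dots$ of $[H]$. There are $K=\binom Hr$ users, and $K_1=\binom{H-1}{r-1}=rK/H$ of them are attached to each relay. Throughout, $H>r\ge2$ and $N\ge K$.

\subsection{System Model for Forwarding Relays}\label{sub:model}
The network is that of~\cite{src}. The files $F_1,\dots,F_N$ are independent and uniform, with $B$ bits each. Relay $h$ caches a string $Z_h$ of $mNB$ bits, and each user caches $\mu NB$ bits. The demand vector $\dv=(d_\Uc)$ is then revealed to all nodes. The server sends relay $h$ a message $X_h$ of at most $R_1B$ bits. Each relay sends at most $R_2B$ bits to each of its users, and user $\Uc$ must decode $F_{d_\Uc}$. The loads $R_1$ and $R_2$ are denoted by $\mathsf R^{\mathsf s\to\mathsf r}$ and $\mathsf R^{\mathsf r\to\mathsf u}$ in~\cite{src}.

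Memories and loads are achievable if they are approached by schemes with $B\to\infty$ and vanishing error probability for every $\dv$. In converse proofs we omit the terms that vanish in this limit. A scheme is called
\begin{itemize}
\item {\it forwarding} if the message from $h$ to $\Uc$ consists of bits of $Z_h$ and $X_h$, at positions determined by $(\dv,h,\Uc)$;
\item {\it file-wise} if every cache is a concatenation of $N$ strings, the $i$-th of which is a function of $F_i$ alone;
\item {\it linear} if all caches and messages are $\FF_2$-linear in the files. This includes linear codes over $\FF_{2^e}$.
\end{itemize}

We assume that $D:=1-rm-\mu>0$. Routing achieves $R_1=KD/H$, and as in~\cite{src} the {\it coded caching gain} of a scheme is
\[
g:=\frac{KD}{HR_1}=\frac{K_1D}{rR_1}.
\]
When $\mu=0$, we describe $R_2$ by the {\it download ratio} $\lambda$, defined by
\begin{equation}
rR_2=rm+\lambda D=1+(\lambda-1)D.\label{eq:lambda}
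\end{equation}
A user must download at least one file, so $\lambda\ge1$. Routing has $\lambda=g=1$. For fixed $m$, the achievable pairs $(\lambda,1/g)$ form a convex set, because the files can be split between two schemes. We write $g^\star(\lambda)$ for the supremum of $g$ over the forwarding schemes with $\mu=0$ and ratio at most $\lambda$.

\subsection{Memory Sharing with the Placement in~\cite{zy}}\label{sub:zy}
The following is a variant of~\cite[Proposition~1]{zy}.

\begin{lem}\label{lem:share}
Let $\mu=0$. If a forwarding scheme achieves $(\lambda,g)$ with relay memory $m'$, then a forwarding scheme achieves $(\lambda,g)$ with any memory $m\in[m',1/r)$. The properties of being file-wise and linear are preserved.
\end{lem}
\begin{proof}
Let $D'=1-rm'$ and $\phi=D/D'$. Apply the given scheme to a fraction $\phi$ of each file. Encode the rest with an $(H,r)$ MDS code, and let each relay store one coded symbol and forward it on request. The memory is $(1-\phi)/r+\phi m'=m$. The server load is multiplied by $\phi$, so $g$ is unchanged. Finally, $rR_2=1-\phi+\phi(rm'+\lambda D')=rm+\lambda D$.
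\end{proof}

\subsection{The Rank Inequality in~\cite{pk}}\label{sub:pk}
The next argument is due to Prakash and Krishnan~\cite{pk}, who used it for exact-repair regenerating codes. We include it because we need blocks of unequal rank.

\begin{lem}\label{lem:rank}
Let $C_1,\dots,C_n$ be subspaces of a space of dimension $\rho$, and let $\Lambda_1,\dots,\Lambda_n$ be linear maps on that space. For every integer $\gamma\ge1$,
\[
\binom{\gamma+1}{2}\rho\ \ge\ \gamma\sum_j\dim\Lambda_jC_j-\sum_{i<j}\dim\Lambda_jC_i .
\]
\end{lem}
\begin{proof}
Put $C_j^0=C_j$ and $C_j^{\ell}=C_j^{\ell-1}\cap\sum_{i<j}C_i^{\ell-1}$. Then $\sum_j(\dim C_j^{\ell-1}-\dim C_j^\ell)=\dim\sum_jC_j^{\ell-1}\le\rho$. Hence
\begin{equation}
\sum_j\dim\Lambda_jC_j^\ell\ge\sum_j\dim\Lambda_jC_j-\ell\rho.\label{eq:rk1}
\end{equation}
The space $\Lambda_jC_i^\ell$ lies in both $\Lambda_jC_i^{\ell-1}$ and $\sum_{i'<i}\Lambda_jC_{i'}^{\ell-1}$. Therefore
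\begin{align}
\dim\Lambda_jC_j^\ell&\le\dim\sum_{i<j}\Lambda_jC_i^{\ell-1}\nonumber\\
&\le\sum_{i<j}\big(\dim\Lambda_jC_i^{\ell-1}-\dim\Lambda_jC_i^{\ell}\big).\label{eq:rk2}
\end{align}
Sum~\eqref{eq:rk2} over $j$ and over $\ell\in[\gamma]$. The right side telescopes, and~\eqref{eq:rk1} bounds the left side.
\end{proof}

\section{Combination Networks with Forwarding Relays}
Section~\ref{sub:fw} treats file-wise placement, which covers the schemes of~\cite{zy,src} described above. Section~\ref{sub:store} shows how storage can replace computation. Section~\ref{sub:scheme} gives the proposed scheme, and Section~\ref{sub:conv} gives the matching converse.

\subsection{Limits of File-wise Placement}\label{sub:fw}
Consider a forwarding, file-wise scheme with any $\mu$, and put
\begin{equation}
\sigma:=rR_2-1+K\mu.\label{eq:sigma}
\end{equation}
Let $\dv$ be uniform over the vectors of distinct demands. Let $x_\Uc B$ be the number of server bits forwarded to $\Uc$. Let $z_{\Uc,\Vc}B$ be the number of cached bits belonging to the file $F_{d_\Vc}$ that $\Uc$ holds or receives. A bar denotes the average over $\dv$ and $\Uc$.

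Counting the user's download and its own cache gives $\overline{x_\Uc+\sum_\Vc z_{\Uc,\Vc}}\le rR_2+K\mu$. Conditioning on all files other than $F_{d_\Uc}$ gives $x_\Uc+z_{\Uc,\Uc}\ge1$. Together with the memory constraints, these yield
\begin{equation}
1-\overline{z_{\Uc,\Uc}}\ge D,\qquad \overline{\textstyle\sum_{\Vc\ne\Uc}z_{\Uc,\Vc}}\le\sigma.\label{eq:avg}
\end{equation}

\paragraph*{Arbitrary codes}
We use a form of the acyclic index coding bound (cf.~\cite{wtp}). Let $X=(X_1,\dots,X_H)$, and take distinct users $\Uc_1,\dots,\Uc_n$. Let $G_i$ consist of all files except those demanded by $\Uc_i,\dots,\Uc_n$. Given $(X,G_i)$, at most $\sum_{j\ge i}z_{\Uc_i,\Uc_j}B$ of the bits available to $\Uc_i$ are undetermined. The chain rule and Fano's inequality give
\[
HR_1\ge\frac1B\sum_iI(X;F_{d_{\Uc_i}}|G_i)\ge\sum_i\Big(1-\sum_{j\ge i}z_{\Uc_i,\Uc_j}\Big).
\]
Include each user independently with probability $p$, and order the chosen users at random. By~\eqref{eq:avg}, $HR_1\ge K(pD-p^2\sigma/2)$. The choice $1/p=\max\{1,\sigma/D\}$ gives $HR_1\ge KDp/2$, that is,
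\begin{equation}
g\le2\max\{1,\sigma/D\}.\label{eq:fwgen}
\end{equation}

\paragraph*{Linear codes}
A linear observation either determines a file or leaves an error probability of at least $1/2$. We may thus take the decoders to be exact and linear. Set the files that nobody demands to zero, and write
\[
X=\sum_\Vc M_\Vc F_{d_\Vc},\qquad F_{d_\Uc}=\Lambda_\Uc X+\sum_\Vc S_{\Uc,\Vc}F_{d_\Vc},
\]
where $S_{\Uc,\Vc}$ has rank at most $z_{\Uc,\Vc}B$. Let $C_\Vc$ be the column space of $M_\Vc$. Then $\dim\Lambda_\Uc C_\Uc\ge(1-z_{\Uc,\Uc})B$, and $\dim\Lambda_\Uc C_\Vc\le z_{\Uc,\Vc}B$ for $\Vc\ne\Uc$. Apply Lemma~\ref{lem:rank} to a random order of the users and use~\eqref{eq:avg}. We get $\binom{\gamma+1}2HR_1\ge K(\gamma D-\sigma/2)$, that is,
\begin{equation}
\frac1g\ge\max_{\gamma\in\{1,2,\dots\}}\frac{2\gamma-\sigma/D}{\gamma(\gamma+1)}.\label{eq:fwlin}
\end{equation}

\paragraph*{A matching scheme}
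Let $\mu=0$, $m=1/H$ and $\gamma\in[r]$. Split $F_i$ into $H$ equal subfiles, and let relay $j$ cache $F_{i,j}$. For each $(r+1)$-set $\Jc\subseteq[H]$ and each $j\in\Jc$, user $\Jc\setminus\{j\}$ lacks subfile $j$ of its file. Split this subfile into equal pieces, one for each pair $(h,\Gc)$ with $h\in\Jc$, $j\in\Gc\subseteq\Jc\setminus\{h\}$ and $|\Gc|=\gamma$.

For each $(\Jc,h,\Gc)$, the server sends relay $h$ the sum of the $\gamma$ corresponding pieces. For $j\in\Gc$, user $\Jc\setminus\{j\}$ gets this sum from $h$, and it gets the $\gamma-1$ unwanted pieces from the relays in $\Gc\setminus\{j\}$. Each user also downloads the $r$ subfiles of its file that its relays cache. By symmetry, all links in a hop carry the same load. Hence $g=\lambda=\gamma$, and Lemma~\ref{lem:share} extends this to $m\ge1/H$.

For $\mu=0$ we have $\sigma/D=\lambda-1$. The $\gamma$-th term in~\eqref{eq:fwlin} is then the line through $(\gamma,1/\gamma)$ and $(\gamma+1,1/(\gamma+1))$ in the $(\lambda,1/g)$ plane. With convexity, we have proved the following.

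\begin{thm}\label{thm:fw}
Let $N\ge K$ and $D>0$. Every forwarding, file-wise scheme satisfies~\eqref{eq:fwgen}, and every linear one satisfies~\eqref{eq:fwlin}. If $\mu=0$, $1/H\le m<1/r$ and $1\le\lambda\le r$, then a linear, forwarding, file-wise scheme meets~\eqref{eq:fwlin} with equality.
\end{thm}

\subsection{Replacing Computation by Storage}\label{sub:store}
We begin with an example in which the relays are allowed to compute.

\begin{example}[$\mu=0$, $t\in{[0:H-r]}$]\label{ex:sum}
As in~\cite{mkr}, apply the MAN placement to the relays. Each file is split into equal subfiles $F_{i,\Tc}$, where $\Tc\subseteq[H]$ and $|\Tc|=t$, and relay $h$ caches those with $h\in\Tc$. If $\Tc\cap\Uc\ne\emptyset$, the relays in $\Tc\cap\Uc$ send $F_{d_\Uc,\Tc}$ to $\Uc$ in equal parts. The other subfiles make up a fraction
\[
\pi:=\binom{H-r}t\Big/\binom Ht=\binom{H-t}r\Big/\binom Hr
\]
of the file. They are delivered separately for each set $\Jc$ of $t+r$ relays. User $\Vc\subseteq\Jc$ wants $w_\Vc:=F_{d_\Vc,\Jc\setminus\Vc}$, which every relay in $\Jc\setminus\Vc$ caches.

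Split $w_\Vc$ into $r$ equal blocks $w_\Vc^h$, $h\in\Vc$. The server sends $\sum_{\Vc\ni h}w^h_\Vc$ to relay $h\in\Jc$, which forwards it to its users inside $\Jc$. Consider a user $\Uc\ni h$. Each unwanted term $w_\Vc^h$ is cached at some relay in $\Uc\setminus\Vc$, and this relay is not $h$. So $\Uc$ decodes if each of its relays supplies one partial sum for each of the other $r-1$ relays. A relay-to-user link then carries $xB$ server bits and $yB$ bits computed from the cache, where
\begin{equation}
x=\frac\pi r,\quad y=\frac{1+(r-2)\pi}r,\quad R_1=\frac{K_1\pi}{r\binom{t+r-1}{r-1}}.\label{eq:ex}
\end{equation}
\end{example}

A forwarding relay cannot form these partial sums. Sending their terms one by one is costly, as Theorem~\ref{thm:fw} shows, and there are far too many possible sums to store them all. The next lemma avoids both costs. Its storage and reading bounds do not depend on the number of functions.

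\begin{lem}\label{lem:store}
Let $\Qc$ be a finite set of linear maps $\FF^n\to\FF^b$ over a field $\FF$, and let $\eta>0$. There are an integer $T$ and a linear encoding of $T$ vectors of $\FF^n$ into at most $(1+1/\eta)nT$ symbols with the following property. For each $q\in\Qc$, the values of $q$ on all $T$ vectors can be decoded from at most $(1+\eta)bT$ of the symbols, at positions that depend only on $q$.
\end{lem}
\begin{proof}
We may assume $n,b\ge1$. Let $k=\lceil n/(\eta b)\rceil$ and $T=k^{|\Qc|}$. Index the vectors as $w_\uv$ with $\uv\in[0:k-1]^{\Qc}$, so that each map has its own digit. Define
\[
p_{\uv,i}=\sum_{q:\,u_q=i}q(w_\uv),\qquad c_\uv=(w_\uv,p_{\uv,1},\dots,p_{\uv,k-1}).
\]
Write $\uv'\succeq\uv$ if $\uv'$ agrees with $\uv$ on every nonzero digit of $\uv$. For each $\uv$ we store
\[
\hat c_\uv=\sum_{\uv'\succeq\uv}c_{\uv'}.
\]
This takes $n+(k-1)b\le(1+1/\eta)n$ symbols per vector.

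To evaluate $q$, read every $\hat c_\uv$ with $u_q=0$. This is a fraction $1/k$ of the storage, hence at most $n/k+b\le(1+\eta)b$ symbols per vector. Write $\uv=(\vv,i)$, where $i=u_q$ and $\vv$ lists the other digits, and put $\bar c_\vv=\sum_{i=0}^{k-1}c_{(\vv,i)}$. Then
\[
\hat c_{(\vv,0)}=\sum_{\vv'\succeq\vv}\bar c_{\vv'}.
\]
Every $\vv'\ne\vv$ in this sum has more nonzero digits than $\vv$. The system is therefore unitriangular, and it determines every $\bar c_\vv$.

The first component of $\bar c_\vv$ is $\bar w_\vv=\sum_iw_{(\vv,i)}$. By linearity, its $i$-th parity component is
\[
q(w_{(\vv,i)})+\sum_{q'\ne q:\ v_{q'}=i}q'(\bar w_\vv),\qquad i\in[k-1].
\]
The sum is known from $\bar w_\vv$, so we obtain $q(w_{(\vv,i)})$ for all $i\in[k-1]$. Subtracting these values from $q(\bar w_\vv)$ gives $q(w_{(\vv,0)})$.
\end{proof}

The idea of giving each task its own digit, so that the interference from all other tasks aligns, comes from MDS codes with optimal repair~\cite{cadambe,zigzag,yb}. There the tasks are node repairs, and here they are arbitrary prescribed linear maps. A related amortization over very many instances appears in~\cite{potechin}. For a single vector and all linear functionals, the storage problem is equivalent to that of covering codes; see~\cite{rrt}.

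Now take a zero-error scheme in which a relay sends each user $xB$ bits that are linear in $X_h$ and $yB$ bits that are linear in $Z_h$. Run it on many independent blocks of the files, all with the same demand vector. Relay $h$ stores its caches for these blocks in the encoding of Lemma~\ref{lem:store}, where $\Qc$ contains the map that it would apply to $Z_h$ for each pair $(\dv,\Uc)$. This set is finite and known at placement time. Similarly, for each $\dv$, the server encodes its messages to $h$ for the maps that $h$ would apply to $X_h$. Let the number of blocks be a common multiple of the finitely many values of $T$. The relay forwards the symbols named by the lemma, and the user decodes from them the messages of the original scheme.

A general linear relay sends the sum of a linear function of $X_h$ and a linear function of $Z_h$. It can send the two summands instead, so $x=y=R_2$ is always possible. This proves the following.

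\begin{thm}\label{thm:convert}
Let $\eta>0$. A zero-error scheme with parameters $(m,\mu,R_1,x,y)$ as above yields a forwarding scheme with relay memory $(1+1/\eta)m$, user memory $\mu$, and loads
\[
\big((1+1/\eta)R_1,\ (1+\eta)(x+y)\big).
\]
If the original scheme already forwards the server bits, the loads can be taken to be $(R_1,\ x+(1+\eta)y)$. Every zero-error linear scheme is covered, with $x+y\le2R_2$.
\end{thm}

\subsection{Proposed Scheme}\label{sub:scheme}
From now on $\mu=0$ and $0<m<1/r$. Define $\lambda_0=\infty$, $\lambda_r=1$, and
\begin{equation}
\lambda_s=\max\Big\{\frac rs,\ 1+\frac r{s+1}\Big\},\qquad s\in[r-1].\label{eq:thr}
\end{equation}
These numbers decrease strictly, with $\lambda_1=r$ and $\lambda_{r-1}=2$. In Example~\ref{ex:sum} a user downloads at most $\lambda_1$ files. We now fix $s\in[r-1]$ and reduce the download to at most $\lambda_s$ files. As in~\cite{multi,wan17}, the server precodes across relays to remove part of the interference. The relay caches remove the rest. We first describe a scheme whose relays compute, and then apply Theorem~\ref{thm:convert}.

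\paragraph*{Placement phase}
Use the placement of Example~\ref{ex:sum}. Let $\FF$ be a large field of characteristic two, and set
\[
a=s(s+1),\quad b=(\lambda_s-1)a=\max\{(r-s)(s+1),\,rs\}.
\]
We process the subfiles $ra$ symbols at a time. For user $\Uc$, write $\FF^{ra}=\bigoplus_{h\in\Uc}A_{\Uc,h}$, where each $A_{\Uc,h}$ is a block of $a$ coordinates. Choose subspaces $E_{\Uc,h}\subseteq\FF^{ra}$ of dimension at most $b$ such that, for $\Sc\subseteq\Uc$,
\begin{align}
\sum_{h\in\Sc}(A_{\Uc,h}+E_{\Uc,h})&=\FF^{ra}&&\text{if }|\Sc|=s,\label{eq:E1}\\
\sum_{h\in\Sc}E_{\Uc,h}&=\FF^{ra}&&\text{if }|\Sc|=s+1.\label{eq:E2}
\end{align}
Each condition can be met on its own, since $s(a+b)\ge ra$ and $(s+1)b\ge ra$. So each is implied by the nonvanishing of some nonzero polynomial, a minor, in the entries of the generator matrices. Over a large field these finitely many polynomials have a common nonroot. We also assign distinct elements $\beta_\Uc\in\FF$ to the users.

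\paragraph*{Delivery phase}
The subfiles cached at a user's own relays are sent as in Example~\ref{ex:sum}. Fix a set $\Jc$ of $t+r$ relays, consider only the users inside $\Jc$, and define $w_\Vc\in\FF^{ra}$ as before. For $h\in\Jc$ let
\[
\Nc(h,\Vc)=\{\Uc\ni h:\ |\Uc\setminus(\Vc\cup\{h\})|\le s-1\}.
\]
Counting the choices of $\Uc\setminus\{h\}$ gives
\[
|\Nc(h,\Vc)|\le c:=\sum_{i=0}^{s-1}\binom r{i+1}\binom ti\le2^r(t+1)^{s-1}.
\]
For each $(h,\Vc)$ we construct a polynomial $f_{h,\Vc}$ of degree less than $c$, whose coefficients lie in $\FF^a$ and are linear in $w_\Vc$. By interpolation, we may prescribe its value at $\beta_\Uc$ for every $\Uc\in\Nc(h,\Vc)$. Write
\[
\Phi_{\Uc,\Vc}=\big(f_{h,\Vc}(\beta_\Uc)\big)_{h\in\Uc}\in\FF^{ra}.
\]
For each $\Vc$, the values are prescribed in two steps.
\begin{enumerate}
\item Let $h\in\Vc$. Then $\Nc(h,\Vc)$ consists of the users $\Uc\ni h$ with $|\Uc\setminus\Vc|\le s-1$. Prescribe $w_\Vc^h$ for $\Uc=\Vc$, and zero for the others. This fixes $f_{h,\Vc}$, which we take to be the interpolant of least degree.
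\item Let $h\notin\Vc$. Then $\Nc(h,\Vc)$ consists of the users $\Uc\ni h$ with $|\Uc\setminus\Vc|\le s$. Prescribe zero if $|\Uc\setminus\Vc|<s$. If $\Sc=\Uc\setminus\Vc$ has size $s$, the blocks of $\Phi_{\Uc,\Vc}$ outside $\Sc$ were fixed in the first step, and all the blocks in $\Sc$ are still free. By~\eqref{eq:E1}, they can be chosen, linearly in the fixed blocks, so that $\Phi_{\Uc,\Vc}\in\sum_{h'\in\Sc}E_{\Uc,h'}$.
\end{enumerate}
No value is prescribed twice. We have $\Phi_{\Uc,\Uc}=w_\Uc$, and $\Phi_{\Uc,\Vc}=0$ when $0<|\Uc\setminus\Vc|<s$. The second step handles $|\Uc\setminus\Vc|=s$, and~\eqref{eq:E2} handles $|\Uc\setminus\Vc|>s$. Hence, for all $\Vc\ne\Uc$,
\[
\Phi_{\Uc,\Vc}=\sum_{h\in\Uc\setminus\Vc}e_{\Uc,\Vc,h},\qquad e_{\Uc,\Vc,h}\in E_{\Uc,h},
\]
where each term is linear in $w_\Vc$.

The server sends $f_h=\sum_\Vc f_{h,\Vc}$ to relay $h\in\Jc$. The relay sends two vectors to each user $\Uc\ni h$. The first is $f_h(\beta_\Uc)$, which takes $a$ symbols. The second is $e_{\Uc,h}=\sum_{\Vc\not\ni h}e_{\Uc,\Vc,h}\in E_{\Uc,h}$, which takes $b$ symbols and is a linear function of its cache. The user decodes
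\[
w_\Uc=\big(f_h(\beta_\Uc)\big)_{h\in\Uc}-\sum_{h\in\Uc}e_{\Uc,h}.
\]

\paragraph*{Max-link loads}
Here $x=\pi/r$ and $y=(1-\pi)/r+(\lambda_s-1)\pi/r$. The server sends $c$ times as much as in~\eqref{eq:ex}. Since $\binom{t+r-1}{r-1}\ge(t+1)^{r-1}/(r-1)!$, we have
\begin{equation}
r(x+y)\le\lambda_s,\qquad R_1\le\frac{K_1}r\cdot\frac{2^r(r-1)!}{(t+1)^{r-s}}.\label{eq:loads}
\end{equation}

\paragraph*{Conversion to forwarding}
Given $\lambda>\lambda_s$, put
\[
\eta=\frac{\lambda-\lambda_s}{\lambda+\lambda_s},\quad m'=\min\Big\{m,\frac\eta r\Big\},\quad t=\Big\lfloor\frac{Hm'}{1+1/\eta}\Big\rfloor.
\]
Then $0<\eta<1$ and $t\le\lfloor H/(2r)\rfloor\le H-r$. Theorem~\ref{thm:convert} gives a forwarding scheme with memory at most $m'$ and
\[
rR_2\le(1+\eta)\lambda_s=(1-\eta)\lambda\le\lambda(1-rm').
\]
At memory $m'$ its ratio is thus at most $\lambda$. By~\eqref{eq:loads} and Lemma~\ref{lem:share}, at memory $m$ we have
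\begin{equation}
g^\star(\lambda)\ge\frac{(1-\eta)(t+1)^{r-s}}{(1+1/\eta)\,2^r(r-1)!}.\label{eq:ach}
\end{equation}
Since $m'\ge\eta m$,
\begin{equation}
t+1\ge\max\{1,\eta^2Hm/2\}\ge\eta^2(1+Hm)/4.\label{eq:t}
\end{equation}

\subsection{Converse for Arbitrary Placement}\label{sub:conv}
Consider any forwarding scheme with ratio $\lambda$; it need not be linear or file-wise. Let $\dv$ be uniform over the vectors of distinct demands. Han's inequality~\cite[Theorem~17.6.1]{ct} says that the entropy per variable of a uniformly chosen $k$-subset of a family of random variables is nonincreasing in $k$, on average. Apply it to the files, conditioned on the caches of a set $\Lc$ of $\ell$ relays. For any set $\Pc$ of users, it gives
\begin{equation}
\mathbb E_\dv\,\Ent\big((F_{d_\Uc})_{\Uc\in\Pc}\,\big|\,Z_\Lc\big)\ge|\Pc|(1-\ell m)B.\label{eq:han}
\end{equation}

Take $\Pc=\{\Uc\}$ and $\Lc=\Uc$. By Fano's inequality, $\Uc$ receives on average at least $DB$ server bits. Let $\bar yB$ be the number of cached bits on a relay-to-user link, averaged over the links and over $\dv$. A forwarded bit is either a server bit or a cached bit, so
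\begin{equation}
\bar y\le R_2-D/r=m+(\lambda-1)D/r.\label{eq:ybar}
\end{equation}

Next fix $i\in[0:r]$ and $n\in[0:H-r]$, and put $\ell=r-i+n$. Let $\Pc$ consist of the users with exactly $i$ relays outside $\Lc$, so that $|\Pc|=\binom\ell{r-i}\binom{H-\ell}i$. Call the $i|\Pc|$ links from outside $\Lc$ to these users {\it outer links}. Given $Z_\Lc$, the files demanded by $\Pc$ can be decoded from either of the following:
\begin{enumerate}
\item the messages $X_h$ for $h\in\Lc$, and all bits on the outer links;
\item all the messages $X_1,\dots,X_H$, and the cached bits on the outer links.
\end{enumerate}
Choose $\Lc$ uniformly, so that every link is equally likely to be outer. From~\eqref{eq:han} we get $\ell R_1\ge|\Pc|(1-\ell m-iR_2)$ and $HR_1\ge|\Pc|(1-\ell m-i\bar y)$. By~\eqref{eq:lambda} and~\eqref{eq:ybar}, these imply
\begin{align}
\ell R_1&\ge|\Pc|\big[D\big(1-i\lambda/r\big)-nm\big],\label{eq:cutA}\\
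HR_1&\ge|\Pc|\big[D\big(1-i(\lambda-1)/r\big)-nm\big].\label{eq:cutB}
\end{align}
Inequality~\eqref{eq:cutA} is a cut-set bound of the type used in~\cite{ji,zy}, and it holds for arbitrary relays. Inequality~\eqref{eq:cutB} uses forwarding.

Let $s\in[r]$ and $1\le\lambda<\lambda_{s-1}$. By the definition of $\lambda_{s-1}$, at least one of two cases occurs.
\begin{itemize}
\item $\delta:=1-(s-1)\lambda/r>0$. We use~\eqref{eq:cutA} with $i=s-1$.
\item $\delta:=1-s(\lambda-1)/r>0$. We use~\eqref{eq:cutB} with $i=s$.
\end{itemize}
In either case $\delta\le1$. Take
\[
n=\Big\lfloor\min\Big\{\frac{H-r}2,\frac{\delta D}{2m}\Big\}\Big\rfloor.
\]
The bracket is then at least $\delta D/2$. Also $\ell\le r(n+1)$ and $H-r-n+1\ge H/r$, so $|\Pc|\ge(n+1)^{r-i}(H/r)^i/r!$. Both cases give
\[
R_1\ge\frac{\delta D}{2r\cdot r!}\,(n+1)^{r-s}\Big(\frac Hr\Big)^{s-1}.
\]
Now $D/m=1/m-r$, and $\max\{1,v-r\}\ge v/(r+1)$ for every $v>0$. Hence
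\[
n+1\ge\frac{\delta\min\{H,1/m\}}{2(r+1)}\ge\frac{\delta}{2(r+1)}\cdot\frac H{1+Hm}.
\]
With $K_1\le H^{r-1}$, we conclude that
\begin{equation}
g\le\frac{2\,r!\,r^{s-1}}{\delta}\Big(\frac{2(r+1)}\delta\Big)^{r-s}(1+Hm)^{r-s}.\label{eq:conv}
\end{equation}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $H>r\ge2$, $N\ge K$, $\mu=0$ and $0<m<1/r$.
\begin{enumerate}
\item If $s\in[r]$ and $\lambda_s<\lambda<\lambda_{s-1}$, then
\[
\kappa_1(1+Hm)^{r-s}\le g^\star(\lambda)\le\kappa_2(1+Hm)^{r-s},
\]
where $\kappa_1,\kappa_2>0$ depend only on $r$ and $\lambda$.
\item If moreover $(s-1)\lambda<r$, the upper bound holds for arbitrary relays. In particular, for $\lambda>r$, forwarding is order optimal among all schemes.
\item If $1\le\lambda<2$, then $g^\star(\lambda)\le1/(2-\lambda)$. For fixed $r$ and $\lambda$, $g^\star(\lambda)$ tends to this value as $Hm\to\infty$.
\end{enumerate}
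\end{thm}
\begin{proof}
The upper bound in the first part is~\eqref{eq:conv}. The lower bound follows from~\eqref{eq:ach} and~\eqref{eq:t} if $s<r$, and from routing if $s=r$. Under the condition of the second part, the proof of~\eqref{eq:conv} uses only~\eqref{eq:cutA}.

The bound in the third part is~\eqref{eq:cutB} with $i=r$ and $n=0$. For the limit, fix $\lambda'>2=\lambda_{r-1}$. Apply the proposed scheme with ratio $\lambda'$ to a fraction $(\lambda-1)/(\lambda'-1)$ of each file, and route the rest. The overall ratio is $\lambda$. By~\eqref{eq:ach} and~\eqref{eq:t}, $1/g\to1-(\lambda-1)/(\lambda'-1)$ as $Hm\to\infty$. Now let $\lambda'$ decrease to $2$.
\end{proof}

\begin{rem}
The second term in~\eqref{eq:thr} is the cost of forwarding. It exceeds the first exactly when $s(s+1)>r$. If the relays may compute, take $b=(r-s)(s+1)$, impose only~\eqref{eq:E1}, and replace $E_{\Uc,h}$ by $A_{\Uc,h}+E_{\Uc,h}$. Then~\eqref{eq:E2} also holds. The relay can send the difference of its two vectors in $a+b=ra/s$ symbols, so the threshold becomes $r/s$.
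\end{rem}

\begin{rem}\label{rem:size}
The encoding of a relay cache uses up to $K_1N^K$ digits, so the file length in our construction can be doubly exponential in $K$. The model of~\cite{src} allows $B\to\infty$, but the scheme is not practical as it stands.
\end{rem}

\section{Numerical Comparisons and Conclusions}
Let $r=3$, $m=0.1$ and $\mu=0$. Apply Theorem~\ref{thm:convert} with $\eta=1$ to Example~\ref{ex:sum} with $t=H/20$, where the server bits are already forwarded. Then $3R_2=2+3\pi$ with $\pi\le0.95^3$, so $\lambda\le6.11$. The gain is $0.7\binom{t+2}2/\pi$. Table~\ref{tab} compares it with the bounds of Theorem~\ref{thm:fw}, which apply to the scheme of~\cite{src} and to every other forwarding, file-wise scheme.

\begin{table}[h]
\centering
\caption{Gain for $r=3$, $m=0.1$, $\mu=0$ and $\lambda\le6.11$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
$H$ & 60 & 100 & 200 & 1000\\
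\midrule
Scheme in~\cite{zy} & 1 & 1 & 1 & 1\\
Linear file-wise, at most & 6.1 & 6.1 & 6.1 & 6.1\\
Any file-wise, at most & 10.22 & 10.22 & 10.22 & 10.22\\
Proposed, at least & 8.1 & 17.1 & 53.9 & 1082\\
\bottomrule
\end{tabular}
\end{table}

In summary, for forwarding relays and users without caches, a higher gain must be paid for with a proportionally larger download ratio as long as the files are cached separately. With coding across sufficiently long files, any ratio above $2$ gives a gain that is unbounded in $Hm$, and any ratio above $r$ gives the best possible order. We have not determined the order of the gain exactly at the thresholds $\lambda_1,\dots,\lambda_{r-1}$, the analogue of Theorem~\ref{thm:main} with user caches, or the smallest file length at which coding across files helps.

\begin{thebibliography}{99}
\bibitem{man} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014.
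\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563.
\bibitem{ji} M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015.
\bibitem{wan17} K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.
\bibitem{ita} K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481.
\bibitem{mkr} P. N. Muralidhar, D. Katyal, and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{be} F. Brunero and P. Elia, ``Fundamental limits of combinatorial multi-access caching,'' arXiv:2110.07426.
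\bibitem{nr} K. K. K. Namboodiri and B. S. Rajan, ``Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement,'' arXiv:2212.12686.
\bibitem{huang} W. Huang, M. Cheng, K. Wan, X. Li, R. C. Qiu, and G. Caire, ``Multiaccess coded caching with heterogeneous retrieval costs,'' arXiv:2601.10394.
\bibitem{zy} A. A. Zewail and A. Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.
\bibitem{src} K. Wan, D. Tuninetti, P. Piantanida, and M. Ji, ``On combination networks with cache-aided relays and users,'' arXiv:1803.06123.
\bibitem{hier} N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. Diggavi, ``Hierarchical coded caching,'' arXiv:1403.7007.
\bibitem{pk} N. Prakash and M. N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' arXiv:1501.03983.
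\bibitem{wtp} K. Wan, D. Tuninetti, and P. Piantanida, ``On the optimality of uncoded cache placement,'' arXiv:1511.02256.
\bibitem{cadambe} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{zigzag} I. Tamo, Z. Wang, and J. Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{yb} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' arXiv:1604.00454.
\bibitem{potechin} A. Potechin, ``A note on amortized branching program complexity,'' in \emph{Proc. CCC}, 2017.
\bibitem{rrt} V. Ramkumar, N. Raviv, and I. Tamo, ``Access-redundancy tradeoffs in quantized linear computations,'' arXiv:2305.06101.
\bibitem{multi} S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, ``Multi-server coded caching,'' \emph{IEEE Trans. Inf. Theory}, 2016.
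\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\end{document}
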